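# Optimal Private Aggregation via Anonymous Check-Ins

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning, a client can hide only among the clients who are online when she is. Privacy amplification via random check-ins shows that this limited anonymity is useful, but it leaves open how much accuracy the anonymity can buy. We answer this question for the basic step of private training, the summation of $n$ vectors in $d$ dimensions. For every recurring pattern of client availability and every budget of $k$ anonymous messages per client, we give a formula for the optimal mean squared error. It is tight up to polylogarithmic factors in the error and the budget. The formula depends on the pattern only through the vertex cuts of the graph joining clients who are online together. The lower bound covers interactive and biased protocols with messages of any length. For sliding windows of length $m$, we attain it in one pass without interaction. There the optimal error in high dimension is $dn/\min\{k,\varepsilon\sqrt{km}\}$, whereas amplification followed by composition gives $dn/\min\{k,\varepsilon^2m\}$.

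## 1 Introduction

Training a model with differential privacy (DP) largely consists of adding up clipped gradients privately. A trusted curator can sum $n$ unit vectors in $\mathbb R^d$ with squared error about $d/\varepsilon^2$. If each client protects her own report, the error is $n$ times larger. Hiding the senders of the reports can close this gap [2, 14, 15, 16], but the standard analyses assume that all reports are shuffled together.

Cross-device federated learning does not meet this assumption. Devices come and go, and most pairs of them may never be online at the same time. Balle, Kairouz, McMahan, Thakkar and Thakurta [5] introduced *random check-ins* for this setting. Each client reports at a random moment of her own availability window. When clients arrive one at a time and stay for $m$ steps, this improves a local privacy guarantee by a factor of $\sqrt m$. Their paper ends by asking for protocols that cover more general system constraints, and for better trade-offs between privacy and utility.

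This leads to the question studied here. *Given who is online when, and how many messages each client can afford, what is the best accuracy obtainable by hiding the senders?* Amplification bounds suggest that the answer depends on the size of the crowd around each client. We show that it depends on how many clients must be removed to break the population into small groups.

**Contributions.**

1. We define the *cut profile* of an availability pattern, and use it to bound from below the error of every private protocol on that pattern (Theorem 3.2).
2. We match this bound, up to polylogarithmic factors, for every pattern that recurs (Theorem 3.3). The main step is a way to sample from a large population without revealing who was sampled, even if clients only ever meet in pairs.
3. For the sliding windows of [5], we match the bound with a one-pass, non-interactive protocol that tolerates collusion (Theorem 4.1). The rate obtained from amplification is the optimal one when $k\lesssim\varepsilon^2m$. Beyond that point it loses a factor $\sqrt{k/(\varepsilon^2m)}$ in high dimension.

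**Related work.** Amplification for shuffling and for random participation has been sharpened in [18, 19, 20]. These works analyze given mechanisms, while we optimize over all protocols. DP-FTRL [24] handles arbitrary availability by trusting the server with the data and the noise.

The closest optimality result is due to Asi et al. [2] and concerns a single global shuffle. They show that $\widetilde\Theta(\min\{d,\varepsilon^2n\})$ messages per client are necessary and sufficient for central accuracy, with a lower bound for one-round unbiased or summation protocols. Chen et al. [14] obtain privacy by secretly sampling coordinates, an idea that both of our protocols use. Restricted forms of anonymity appear in work on imperfect shufflers [21], alternating shufflers [3], network shuffling [28] and concurrent shufflers [30]. The last of these has tight bounds for continual scalar summation, but its shufflers may hold messages for arbitrarily long. Trust graphs [22] describe who may see whose data, which is a different constraint. To our knowledge, no earlier work characterizes the optimal error as a function of availability.

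Our lower bound combines four known ideas: fingerprinting [10, 11], the independence of parties given a transcript [8], disclosure of message ownership at a bounded information cost [7], and bounds on Fisher information through mutual information [6]. Our protocols use key agreement and summation from anonymity [1, 4, 23], well-linked decompositions [12], and flow theorems [13, 17, 27].

## 2 Background and Problem Formulation

**Differential Privacy.** Client $j\in[n]$ holds $x_j\in\mathbb R^d$ with $\|x_j\|_2\le1$. Two inputs are neighbors if they differ in one client's vector.

**Definition 2.1.** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$.

We write $\mathrm{DLap}(\alpha)$ for the distribution on $\mathbb Z$ with mass proportional to $e^{-\alpha|t|}$. Its variance is at most $2/\alpha^2$.

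**Problem Setup.** An *availability pattern* gives each client a finite nonempty set $R_j$ of time slots. Its *overlap graph* $G$ joins $i$ and $j$ when $R_i\cap R_j\ne\emptyset$. The pattern is public. We call it *recurring* if a protocol may use as many consecutive repetitions of it as it needs. Repetition does not change $G$.

**Definition 2.2 (Check-in protocol).** A discrete public random seed is drawn first. In slot $t$, each client with $t\in R_j$ submits finitely many finite strings, possibly none. They may depend on her input, her private coins, the seed and everything published earlier. The multiset of all strings submitted in the slot is then published without the senders' names. The *transcript* $\Pi$ consists of the seed and the published multisets, and the server computes an estimate $\hat s$ from it.

The protocol is *private* if $\Pi$ is $(\varepsilon,\delta)$-DP. It has *budget* $k$ if, on every input, each client submits at most $k$ strings in expectation over the entire run. Its *error* is
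$$\sup_x\ \mathbb E\Big\|\hat s-\sum_jx_j\Big\|_2^2 .$$

Thus the only trusted operation is the removal of names within a slot. The server of [5] is also trusted to discard collisions and to pad empty slots, which we do not assume. Privacy is information-theoretic, as in the shuffle model.

Throughout, $n$ and $d$ exceed a universal constant, $k\ge1$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/(16d)$. We put $\ell=\log(ndk/(\varepsilon\delta))$, and $\widetilde O$ hides a fixed power of $\ell$. The letters $c$ and $C$ denote small and large positive universal constants, which may change between occurrences.

## 3 Private Aggregation under Arbitrary Availability

This section introduces the graph parameter that governs the error and states the two halves of the characterization.

### 3.1 The Cut Profile

**Definition 3.1 (Cut profile).** Let $r,b$ be positive integers with $rb\le n$. Define $z(r,b)$ as the least size of a set $Z$ with the following property. There are $r$ disjoint groups of $b$ clients such that every path in $G$ between two different groups contains a client of $Z$, possibly as an endpoint. Set
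$$\mathcal V_G(k)=\max\left\{\frac{d\,r^2b^2}{d+k\,z(r,b)+\varepsilon^2rb^2}\ :\ k\,z(r,b)\le dr\right\}.\tag{1}$$

Since $z(1,n)=0$, we always have $\mathcal V_G(k)\ge\frac12\min\{n^2,d/\varepsilon^2\}$, which is the error of a trusted curator up to logarithms.

The terms of (1) have the following meaning. Privacy lets a group of $b$ clients reveal about $\varepsilon^2b^2$ bits about a feature that its members share. About $kz$ secret bits can cross the cut. The side condition says that the cut is too small to carry a $d$-dimensional partial sum for each group.

### 3.2 The Optimal Error

**Theorem 3.2 (Lower bound).** On every availability pattern, recurring or not, every private check-in protocol with budget $k$ has error at least $c\,\mathcal V_G(Ck\log n)$.

**Theorem 3.3 (Matching protocol).** On every recurring availability pattern, there is a private check-in protocol with budget $\widetilde O(k)$ and error $\widetilde O(\mathcal V_G(k))$.

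**Remark 1.** Neither crowd size nor connectivity determines the error. Consider connected patterns with two clients per slot. If $G$ is a bounded-degree vertex expander, then $z(r,b)=\Theta(rb)$ for $r\ge2$, just as when everyone is always online. If $G$ is a star, then $z\le1$, and a budget $k\le\varepsilon^2n$ gains at most a logarithmic factor over the local model.

**Remark 2.** The protocol of Theorem 3.3 uses knowledge of $G$ and polynomially many repetitions. Clients relay samples and partial sums for one another, so the guarantee is against an observer of the transcript and does not cover curious clients. Section 4 avoids both repetition and relaying for sliding windows.

**Comparison to Existing Techniques.** Suppose each client in a sliding window sends $k$ reports, each $\varepsilon_0$-DP with $\varepsilon_0\le1$. The amplification bound of [5] and advanced composition give $\varepsilon\approx\varepsilon_0\sqrt{k/m}$, and the variance is about $dn/(k\varepsilon_0^2)$. Table 1 shows that this is also what disjoint windows achieve, so the method gains nothing from the overlap between successive windows.

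| Availability and method | Error |
|---|---|
| No two clients overlap (local model) | $dn/\varepsilon^2$ |
| Disjoint windows of $m$ clients, optimal ([14] and Theorem 3.2) | $dn/\min\{k,\varepsilon^2m\}$ |
| Sliding windows, amplification [5] and composition | $dn/\min\{k,\varepsilon^2m\}$ |
| Sliding windows, optimal (Theorem 4.1) | $dn/\min\{k,\varepsilon\sqrt{km}\}$ |
| Trusted curator | $d/\varepsilon^2$ |

*Table 1: Error for $km\ll d$, omitting logarithms and the trivial cap $n^2$.*

**Proof Sketch for Theorems 3.2 and 3.3.** Complete proofs are in Appendix A. For the lower bound, we give the $r$ groups a common weak signal and independent strong biases. Such drift is natural when availability is correlated with data. We then tell the server which messages came from $Z$. This adds only $O(k|Z|\log n)$ bits to her view, and it makes the groups conditionally independent. Their contributions to the Fisher information about the signal therefore add without cross terms, which produces the denominator of (1).

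For the upper bound, we repeatedly remove sparse vertex cuts. If many clients ended up in small pieces, the removed set would contradict the definition of $\mathcal V_G(k)$. So most clients lie in large, well-connected pieces. Each piece can be covered by small trees. The root of a tree samples its members through transfers in which the server can barely tell whether the recipient took part, and a rejection step cancels what does leak. The roots then shuffle their samples. In high dimension the samples are published with noise. In lower dimension they are first merged across pieces of doubling size.

## 4 Variation: One Pass over Sliding Windows

We now take $R_j=\{j,\dots,j+m-1\}$ with $2\le m\le n$, as in [5], and allow no repetition. Define
$$\mathcal E(k)=\min\left\{n^2,\ \frac d{\varepsilon^2}+\frac{dn}{k}\,\mathbf 1[k\le d]+\frac{dn}{\varepsilon\sqrt{km}}\,\mathbf 1[km\le d]\right\}.$$

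The windows can pass about $km$ secret counters from earlier clients to later ones. Our protocol therefore follows about $km$ random coordinates over a block of clients, which may be much longer than a window. It adds noise once per block.

By a standard change of representation (Appendix A), client $j$ may be assumed to hold $y_j\in[-1,1]^{d'}$, where $d'=2d$. A *noise share of shape* $\gamma$ is the difference of two independent negative binomial variables with shape $\gamma$ and parameter $e^{-\varepsilon_1}$. Shapes add under independent sums, and shape $1$ gives $\mathrm{DLap}(\varepsilon_1)$; see [4].

> **Algorithm 1: Aggregation over sliding windows (for $k\le d$).**
>
> *Parameters.* Let $w=\lfloor(m+2)/4\rfloor$. If $km>d$, let $D=d'$ and $L=n$. Otherwise let $D=\lceil km\rceil$ and $L=\min\{n,\max\{w,\lceil\sqrt D/\varepsilon\rceil\}\}$. Let $p=C\ell k/D$, $\varepsilon_1=\min\{1,\varepsilon/(Cp\sqrt{D\ell})\}$ and $q=\lceil e^{C\ell}\rceil$.
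>
> *Public schedule.* Cut $[n]$ into consecutive *blocks* with sizes in $[L,2L)$. Cut each block into consecutive *cohorts* with sizes in $[w,2w)$. For a block with $g$ cohorts, fix *junction* slots numbered $0,\dots,g$ so that all of cohort $a$ is available at junctions $a-1$ and $a$. This is possible because $4w-2\le m$. Each block independently receives a uniformly random set of $D$ *active* coordinates.
>
> *Client $j$ in block $B$.* For each active coordinate $i$, do the following a $\mathrm{Poisson}(p)$ number of times.
> 1. Draw a sign with mean $y_{ji}$ and add a noise share of shape $4/(p|B|)$.
> 2. Split the result into two uniformly random summands modulo $q$, one for each junction of her cohort.
> 3. Split each summand into $\lceil C\ell\rceil$ uniformly random summands. Submit these at the junction, tagged with the block, coordinate and junction.
>
> *Server.* Let $Y_{B,i}\in(-q/2,q/2]$ be the sum modulo $q$ of the messages for block $B$ and coordinate $i$. Estimate $\sum_jy_{ji}$ by $\frac{d'}{Dp}\sum_BY_{B,i}$.

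For $k>d$ we use a variant without sampling, described in Appendix A.3.

**Theorem 4.1 (Sliding windows).** Every private check-in protocol with budget $k$ has error at least $c\,\mathcal E(Ck\log n)$. Conversely, there is a one-pass, non-interactive private protocol with budget $O(k\ell^2)$ and error $O(\ell\,\mathcal E(k))$. It remains private for the other clients if a fixed coalition containing at most half of each cohort discloses its inputs and coins.

**Remark 3.** The lower bound also holds with repetition and interaction, so neither helps here beyond polylogarithmic factors. When $d\ll\varepsilon^2n^2$, the budget needed for central accuracy is $\widetilde\Theta(1+\min\{d,\varepsilon^2n\}+d/m)$. Compared with a global shuffle [2], limited availability costs the additional term $d/m$.

## 5 Conclusion

Under recurring availability, the accuracy that anonymous check-ins can provide for summation is determined, up to polylogarithmic factors, by the vertex cuts of the overlap graph. For sliding windows, the optimum is reached in one pass and can be polynomially better than what amplification and composition give.

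Several questions remain. We do not know whether $\mathcal V_G$ can be attained in one pass on every pattern, or in the presence of colluding clients. Our lower bound uses data that drift with availability, so identically distributed data may allow better rates. Finally, summation is empirical risk minimization for the squared loss, and it would be useful to have a similar characterization for general convex losses.

## A Omitted Results and Proofs

We use the following published results. Logarithms are natural unless marked otherwise.

**(T1) Gaussian inequalities** [9, Chapters 4 and 5]. Let $\xi$ be Gaussian with covariance $\sigma^2I$, and let $O$ be a discrete observation with smooth likelihood. Let $f$ be vector-valued and 1-Lipschitz with $\mathbb Ef(\xi)=0$. Then
$$I(\xi;O)\le\tfrac{\sigma^2}2\,\mathbb E\|\nabla_\xi\log\Pr(O\mid\xi)\|^2,\qquad \mathbb E\big\|\mathbb E[f(\xi)\mid O]\big\|^2\le2\sigma^2I(\xi;O).$$
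The first is the logarithmic Sobolev inequality, summed over the values of $O$. The second is the transportation lemma for Lipschitz functions, applied to each posterior.

**(T2) Composition** [25]. Independent $\varepsilon_i$-DP mechanisms with $\sum_i\varepsilon_i^2\le\varepsilon^2/(C\ell)$ are jointly $(\varepsilon,\delta/2)$-DP.

**(T3) Kashin representation** [29]. There is a $d\times2d$ matrix $F$ of operator norm $O(d^{-1/2})$ such that every $x$ in the unit ball equals $Fy$ for some $y\in[-1,1]^{2d}$.

**(T4) Split-and-mix** [23, 4]. Let $N$ parties each split an element of $\mathbb Z_q$ into $h\ge C\log(Nq/\gamma)$ uniformly random summands. For two input lists with the same sum, the multisets of all summands are within total variation distance $\gamma$.

**(T5) Flows with vertex capacities** [27, 17]. Let $A$ be a set of terminals in a graph with at most $n$ vertices. Suppose every vertex partition $(X,Z,Y)$ with no edge between $X$ and $Y$ satisfies $|Z|\ge\psi\,|A\setminus X|\,|A\setminus Y|$. Then there are random paths $P_{ij}$ between all $i,j\in A$ with $\sum_{i,j}\Pr[v\in P_{ij}]=O(\psi^{-1}\log n)$ for every vertex $v$.

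**(T6) Confluent flows** [13]. Suppose one unit can be routed from each terminal to a set of at most $h$ sinks, with at most $U$ units entering or originating at any vertex. Then the terminals are covered by vertex-disjoint trees rooted at sinks, each containing at most $U(1+\log h)$ terminals.

**(T7) Sorting networks** [26]. There is a sorting network on $h$ wires of depth $O(\log^2h)$. It also sorts when each wire carries $K$ keys and each comparator separates the smallest $K$ of its $2K$ keys from the rest.

**Conventions for the upper bounds.** By (T3), it suffices to estimate $\sum_jy_j$ for $y_j\in[-1,1]^{d'}$, $d'=2d$, and to bound the mean squared error of each coordinate.

A probability is *negligible* if it can be made at most $e^{-C\ell}$, for any prescribed $C$, by raising the constants in the protocol. We analyze ideal executions that agree with the real ones except with negligible probability. We show that they are $(\varepsilon,\delta/2)$-DP outside an input-independent event of negligible probability, which implies that the real protocol is private. The server projects her estimate onto the ball of radius $n$, so the disagreement adds at most $1$ to the error.

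A *report from $A$ on coordinate $i$* is a random sign with mean $|A|^{-1}\sum_{j\in A}y_{ji}$. One can generate it by choosing $j\in A$ uniformly and rounding $y_{ji}$ to a sign without bias.

**Lemma A.1.**

(a) Let independent reports from $A$ be divided among sums $Y_1,Y_2,\dots$, with $N_a$ of them in $Y_a$. Let each sum contain its own $\mathrm{DLap}(\varepsilon_1)$ term, where $\varepsilon_1\le1$. It may also contain further independent integer terms that do not depend on the inputs of $A$. If $\varepsilon_1^2\sum_aN_a^2\le\varepsilon^2|A|^2/(C\ell)$, then the sums are $(\varepsilon,\delta/2)$-DP for the clients of $A$.

(b) Let $\tilde y_{ji}$ be an unbiased rounding of $ny_{ji}$ to an adjacent integer, and let $\varepsilon_*=\varepsilon/(Cn\sqrt{d\ell})$. Suppose each $\tilde y_{ji}$ enters one sum devoted to coordinate $i$, and each sum has its own $\mathrm{DLap}(\varepsilon_*)$ term. Then the sums are $(\varepsilon,\delta/2)$-DP. After division by $n$, each has variance $O(d\ell/\varepsilon^2)$.

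*Proof.* For (a), changing one input changes the probability that a report equals $+1$ by at most $1/|A|$. Let $f$ be the mass function of $Y_a$ with one report omitted. The values $f(t-1)$ and $f(t+1)$ are within a factor $e^{2\varepsilon_1}$. Changing the law of this report therefore changes $\Pr[Y_a=t]$ by a factor of at most
$$1+(e^{2\varepsilon_1}-1)/|A|\le e^{7\varepsilon_1/|A|}.$$
Changing the reports one at a time shows that $Y_a$ is $(7\varepsilon_1N_a/|A|)$-DP, and (T2) applies. For (b), a client affects $d'$ sums, each of which is $2n\varepsilon_*$-DP. ∎

### A.1 Proof of Theorem 3.2

List the messages of each slot in uniformly random order. This is post-processing, so the transcript remains private. Put $\beta=k\log(en)$.

Given $Z\subseteq[n]$, the *parts* are the components of $G-Z$ together with the singletons of $Z$. Let $W$ record, for each $j\in Z$, the positions of her messages in $\Pi$.

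**Lemma A.2.** The likelihood factors as $\Pr(\pi,w\mid x)=f(\pi,w)\prod_Pf_P(\pi,w,x_P)$, where $P$ ranges over the parts. Under any input distribution, $H(W\mid\Pi)\le\beta|Z|$.

*Proof.* The clients outside $Z$ who are available in a given slot form a clique, so they lie in one part. Hence $(\pi,w)$ determines the multiset submitted by each part in each slot. Let $f_P$ be the probability that the clients of $P$ submit exactly these multisets when shown the successive prefixes of $\pi$. Private coins are independent, so these probabilities multiply. The probabilities of the seed and of the orderings depend only on $(\pi,w)$.

For the entropy, suppose $\Pi$ has $N$ positions, of which $j$ owns $K_j$. Encode her positions as if each were hers independently with probability $1/n$. The expected cost is
$$\mathbb E\Big[K_j\log n+(N-K_j)\log\tfrac n{n-1}\Big]\le k\log n+k,$$
since $\mathbb E[N-K_j]\le(n-1)k$. Sum over $j\in Z$. ∎

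**Proposition A.3.** There is a universal $c_1\in(0,1]$ such that, whenever $rb\le n$, the error of a private protocol with budget $k$ satisfies
$$\sqrt{\mathrm{err}}\ \ge\ c_1rb\sqrt{\frac d{d+\min\{\beta z(r,b)+\varepsilon^2rb^2,\ \varepsilon^2r^2b^2\}}}\ -\ b\sqrt r.$$

*Proof.* Take $Z$ and groups $S_1,\dots,S_r$ that attain $z(r,b)$. No part meets two groups.

Draw $\theta\sim N(0,\alpha^2I_d)$, with $\alpha\le1$ to be chosen later. Draw independent $\xi_g\sim N(0,I_d)$ and put $\phi_g=\theta+\xi_g$. For $j\in S_g$, let $X_j\in\{\pm1\}^d$ have mean $\tanh\phi_g$, with all signs independent given $\phi$. Set $x_j=X_j/\sqrt d$. Clients outside the groups hold $0$.

*Step 1: one client.* Fix $\phi$ and $j\in S_g$. Put
$$\Delta_j=X_j-\tanh\phi_g,\qquad u_j=\mathbb E[\Delta_j\mid\Pi],\qquad a=\mathbb E\|u_j\|^2.$$
Let $\Delta'_j$ be an independent copy of $\Delta_j$, and set $Q=\langle u_j,\Delta_j\rangle$ and $Q'=\langle u_j,\Delta'_j\rangle$. Then $\mathbb EQ=a$, $\mathbb EQ'=0$ and $\mathbb EQ'^2\le a$. Both variables are bounded by $4d$ in absolute value.

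By privacy, the laws of $(\Pi,\Delta_j)$ and $(\Pi,\Delta'_j)$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. Integrating the tails of the positive and negative parts of $Q$ gives
$$a\le(e^\varepsilon-1)\,\mathbb E|Q'|+8d\delta\le2\varepsilon\sqrt a+8d\delta.$$
Hence $a\le4\varepsilon^2+16d\delta\le5\varepsilon^2$.

The signs form an exponential family, so $\nabla_{\phi_g}\log\Pr(\Pi\mid\phi)=\sum_{j\in S_g}u_j$. Thus, for every $\phi$ and $g$,
$$\mathbb E\|\nabla_{\phi_g}\log\Pr(\Pi\mid\phi)\|^2\le5\varepsilon^2b^2.\tag{2}$$

*Step 2: Fisher information about $\theta$.* Fix $\theta$. By (T1), (2) and Lemma A.2,
$$I(\xi;\Pi,W)\le I(\xi;\Pi)+H(W\mid\Pi)\le\tfrac52\varepsilon^2rb^2+\beta|Z|.$$
Put $v_g=\mathbb E[\xi_g\mid\Pi,W]$. Differentiating the Gaussian density of $\phi$ gives $\nabla_\theta\log\Pr(\Pi,W\mid\theta)=\sum_gv_g$.

By Lemma A.2, the $\xi_g$ remain independent given $(\Pi,W)$. So for $g\ne g'$ we have $\mathbb E\langle v_g,v_{g'}\rangle=\mathbb E\langle\xi_g,\xi_{g'}\rangle=0$. The second inequality of (T1) now gives
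$$\mathbb E\|\nabla_\theta\log\Pr(\Pi,W\mid\theta)\|^2=\sum_g\mathbb E\|v_g\|^2\le5\varepsilon^2rb^2+2\beta|Z|.$$

For $\Pi$ alone, the score with respect to $\theta$ is the conditional expectation of $\sum_g\nabla_{\phi_g}\log\Pr(\Pi\mid\phi)$ given $\Pi$. By (2), its second moment is at most $5\varepsilon^2r^2b^2$.

Let $J$ be the smaller of these two bounds, and let $O$ be the corresponding observation. In either case $\hat s$ is a function of $O$.

*Step 3: estimation.* Define $\mu(\theta)=\mathbb E[\tanh(\theta+\xi_1)\mid\theta]$. This map acts on each coordinate by an odd 1-Lipschitz function whose derivative is bounded away from zero on $[-1,1]$. Hence $\mathbb E\|\mu(\theta)\|^2\ge c_0\alpha^2d$ for a universal $c_0\in(0,1]$.

The two inequalities of (T1) give $\mathbb E\|\mathbb E[\mu(\theta)\mid O]\|^2\le\alpha^4J$. Taking $\alpha^2=c_0d/(2(d+J))$, we obtain
$$\mathbb E\big\|\mu(\theta)-\mathbb E[\mu(\theta)\mid O]\big\|^2\ge\frac{c_0^2d^2}{4(d+J)}.$$

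Given $\theta$, the $r$ group sums are independent. Each has norm at most $b$ and mean $b\mu(\theta)/\sqrt d$. Therefore $\mathbb E\|\sum_jx_j-rb\,\mu(\theta)/\sqrt d\|^2\le rb^2$. The triangle inequality in $L^2$ yields
$$\sqrt{\mathrm{err}}+b\sqrt r\ge\frac{c_0}2\,rb\sqrt{\frac d{d+J}}.$$
This proves the claim with $c_1=c_0/(2\sqrt5)$. ∎

*Proof of Theorem 3.2.* Apply Proposition A.3 with $b=1$ and $r=\min\{n,\lfloor\sqrt d/\varepsilon\rfloor\}$. Since $n$ and $d$ exceed a universal constant,
$$\mathrm{err}\ge c\min\{n^2,d/\varepsilon^2\}.\tag{3}$$

Let $\kappa=c_1^2/12$, and let $(r,b)$ attain $\mathcal V_G(\beta/\kappa)$. Then $\beta z(r,b)\le\kappa dr$ and $\mathcal V_G(\beta/\kappa)\le\min\{n^2,rd/\varepsilon^2\}$. If $r<1/\kappa$, the theorem follows from (3).

Otherwise put $b'=\min\{b,\lfloor\sqrt{\kappa d}/\varepsilon\rfloor\}\ge1$. Since $z(r,b')\le z(r,b)$,
$$d+\beta z(r,b')+\varepsilon^2rb'^2\le3\kappa dr.$$
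So for the pair $(r,b')$, the first term in Proposition A.3 is at least twice the second. Hence $\sqrt{\mathrm{err}}$ is at least half the first term, and also at least $b'\sqrt r$. If $b'=b$, the former bound proves the theorem. If $b'<b$, the latter gives $\mathrm{err}\ge\kappa rd/(4\varepsilon^2)$, which also proves it. ∎

### A.2 Proof of Theorem 3.3

Write $V=\mathcal V_G(k)$. We first extract well-connected sets from the definition of $V$. We then show how such sets can communicate and sample in secret.

A set $A$ of vertices is *$\lambda$-linked* in a graph $H$ if, for every vertex set $Z$, all but at most $\lambda|Z|$ members of $A$ lie in one component of $H-Z$. Members of $A\cap Z$ count among the exceptions. Subsets of a $\lambda$-linked set are $\lambda$-linked. If $A$ is nonempty, then $\lambda\ge1$ (take $Z=A$), and $A$ is also $\min\{\lambda,|A|\}$-linked.

**Lemma A.4 (Decomposition).** Let $S$ be a set of $s$ clients, and let $\zeta\in(0,1)$ satisfy $\zeta^2s^2\ge64V$. Let $b$ be an integer with $1\le b\le\zeta ds/(16\varepsilon^2V)$, and put
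$$\lambda=\frac{64(1+\log_2n)}{\zeta^2}\cdot\frac kd\,\max\{b,V/s\}.$$
There are vertex-disjoint subgraphs $H$ of $G$ such that each $S\cap H$ is $\lambda$-linked in $H$ and has at least $b$ members. Together they miss at most $\zeta s$ members of $S$.

*Proof.* Start from the components of $G$. While a current component $H$ has a vertex set witnessing that $S\cap H$ is not $\lambda$-linked, delete that set. Charge its size to the members of $S\cap H$ outside the new component with the most members of $S$. Each pays at most $1/\lambda$.

A charged client is either deleted or sees the number of members of $S$ in her component fall by at least half. So she is charged at most $1+\log_2n$ times. The set $Z$ of all deleted vertices therefore satisfies
$$k|Z|\le\frac{\zeta^2ds}{64\max\{b,V/s\}}.\tag{4}$$
Keep the final components that have at least $b$ members of $S$.

Suppose more than $\zeta s$ members are missed. They lie in parts (in the sense of Section A.1) with at most $b$ members each. Combine these parts greedily into collections with between $b$ and $2b-1$ members, and trim each collection to $b$ members. This shows that $z(r,b)\le|Z|$ for $r=\lfloor\zeta s/(2b)\rfloor$.

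Since $\frac12\min\{n^2,d/\varepsilon^2\}\le V\le n^2/64$, we have $V\ge d/(2\varepsilon^2)$. Hence $b\le\zeta s/8$, so $r\ge1$ and $rb\ge\zeta s/4$. By (4), $k|Z|\le dr$, so $(r,b)$ is admissible in (1).

Put $N=dr^2b^2\ge d\zeta^2s^2/16$. Each of $d$, $k|Z|$ and $\varepsilon^2rb^2$ is at most $N/(4V)$. These three bounds follow respectively from the hypothesis on $s$, from (4), and from the hypothesis on $b$. The ratio in (1) is then at least $4V/3$, a contradiction. ∎

An *item* is a string of a fixed length $\sigma=O(\ell)$. Each step below uses a fresh repetition of the pattern. Define $\eta$ by $e^{2\eta}=1+1/\log n$.

**Lemma A.5 (Covert transfer).** Let $u$ and $v$ be adjacent. Suppose $u$ holds an item and $v$ holds a bit $\chi$. There is a protocol that delivers the item to $v$ whenever $\chi=1$. In it, $u$ sends $O(\ell^3)$ messages in expectation and $v$ sends $O(\chi\ell)$.

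Up to negligible total variation distance, its transcript is a fixed randomized function of an integer, called the *count*. The law of the count depends only on $\chi$, and its two likelihoods are within a factor $e^\eta$.

*Proof.* Let $a=\sigma+\lceil C\ell\rceil$. Client $u$ draws
$$N=a+\lceil Ca\ell/\eta\rceil+\mathrm{DLap}(\eta/a).$$
With negligible probability $N<a$, and she then uses $N=a$. In a common slot, $u$ sends $N$ uniform $\sigma$-bit strings and $v$ sends $\chi a$ of them.

Client $u$ removes her own strings from the published multiset. If any remain, she next publishes their XOR with the item, which $v$ can decode. Otherwise she publishes a uniform string.

Suppose $\chi=1$, and list the $N+a$ strings in random order. The positions belonging to $v$ form a uniform $a$-subset, independent of the list. There are at least $2^a$ such subsets, and two distinct ones have the same XOR with probability $2^{-\sigma}$. So the expected $\chi^2$-divergence from uniform of the XOR, given the list, is at most $2^{\sigma-a}$.

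For either value of $\chi$, the transcript is thus negligibly far from $N+\chi a$ uniform strings followed by one more. The count is $N+\chi a$, and the discrete Laplace term gives the bound on its likelihoods. ∎

With $\chi=1$ fixed, this is an ordinary secret link.

**Lemma A.6 (Routing).** Let $A$ be $\lambda$-linked in $H$. Suppose items must be sent between publicly known members of $A$, and each member sends or receives at most $\nu$ items in expectation. They can be delivered over secret links, with each client of $H$ sending $\widetilde O(\nu\lambda)$ messages in expectation.

*Proof.* In a partition $(X,Z,Y)$ as in (T5), one of $|A\setminus X|$ and $|A\setminus Y|$ is at most $\lambda|Z|$. So (T5) applies with $\psi=1/(\lambda|A|)$.

Following [31], send each item through a public uniformly random member of $A$, using the paths of (T5). An item from $i$ to $j$ visits $v$ at most $f_v(i)+f_v(j)$ times in expectation, where
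$$f_v(i)=\frac1{|A|}\sum_{i'\in A}\Pr[v\in P_{ii'}].$$
The claim follows because $\sum_if_v(i)=O(\lambda\log n)$. ∎

**Lemma A.7 (Secret sampling).** Let $A$ be $\lambda$-linked in $H$, where $1\le\lambda\le|A|$, and let $0<\rho\le\max\{k,d'\}$. There is a protocol in which each client of $H$ sends $\widetilde O(1+\rho\lambda)$ messages in expectation, with the following properties up to negligible total variation distance.

- It produces $\mathrm{Poisson}(\rho|A|)$ signs, each assigned to an independent uniform coordinate.
- The coordinates and the holders of the signs are public. The holders belong to $A$, and each member holds $\widetilde O(\rho+1/\lambda)$ signs in expectation.
- The law of the transcript does not depend on the inputs. Given the transcript, the signs are independent reports from $A$.

*Proof. Step 1: trees.* Choose $h=\lceil|A|/\lambda\rceil$ *hubs* independently and uniformly from $A$. Put $U=4\lambda\log_2(n+1)$.

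If $|Z|<|A|/U$, one component of $H-Z$ contains all but $\lambda|Z|\le|A|/4$ members of $A$. It contains no hub with probability at most $4^{-h}$. There are at most $(n+1)^{|A|/U}\le2^h$ such sets $Z$. So with probability at least $1/2$, all these components contain hubs. We draw the hubs publicly, conditioned on this event. Each member of $A$ is then chosen at most $2h/|A|\le4/\lambda$ times in expectation.

Consider sending one unit from each member of $A$ to the hubs, with vertex capacities $U$. A cut whose vertex set $Z$ has $|Z|\ge|A|/U$ has capacity at least $|A|$. Any other cut must also sever the supply of every member in the large component, so its capacity is at least $U|Z|+|A|-\lambda|Z|\ge|A|$. Hence the flow exists.

By (T6), $A$ is covered by disjoint trees rooted at hubs. Each tree has at most $M/3$ members of $A$, where $M=3U(1+\log h)=\widetilde O(\lambda)$. If a client was chosen several times, one of her copies gets the tree. Remove all branches that contain no member of $A$.

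*Step 2: one draw from a tree.* Consider a tree with $t\ge1$ members of $A$. Each member $j$ prepares an item containing her name, a uniform coordinate $i$, and a sign with mean $y_{ji}$.

Each vertex independently chooses one option, with probability proportional to its weight. If the vertex is in $A$, she is herself an option of weight $1$. Each child is an option whose weight is the number of members of $A$ in that child's subtree.

From the leaves upward, each child offers the item she selected to her parent by a covert transfer. The parent sets $\chi=1$ only for her chosen child. The root ends with the item of some member $j^*$. Note that each vertex is the sender in at most one transfer and has $\chi=1$ in at most one, whatever her degree.

Let $O$ be the list of counts. Given $O$, the choices of different vertices remain independent. At any vertex, the likelihoods of two options are within a factor $e^{2\eta}$. So an option with prior probability $\pi$ has posterior probability at least
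$$\frac\pi{1+(1-\pi)(e^{2\eta}-1)}\ \ge\ \pi^{e^{2\eta}},$$
where we used $1+x\le e^x$ and $1-\pi\le-\log\pi$. The priors of the choices leading to $j$ multiply to $1/t$. Hence, whatever the depth of the tree,
$$p_j(O):=\Pr[j^*=j\mid O]\ \ge\ t^{-1-1/\log n}\ \ge\ \frac1{et}\ \ge\ \frac1M.$$

The root computes $p_{j^*}(O)$ from the public counts. She accepts the item with probability $1/(Mp_{j^*}(O))$ and erases the name. Given $O$, each member's item is now accepted with probability exactly $1/M$. So the outcome of the draw is independent of $O$.

*Step 3: mixing the trees.* Each root performs $K=\lceil2\rho M+C\ell\rceil$ independent draws. She keeps the accepted items among the first $\mathrm{Poisson}(\rho M)$ draws. This secret number exceeds $K$ with negligible probability. By Poisson thinning, the members of $A$ contribute independent $\mathrm{Poisson}(\rho)$ numbers of items, independently of all counts.

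Each of the $h$ hubs pads her list with blanks to length $K$ and gives each entry a random $O(\ell)$-bit key. The hubs sort all entries by key using (T7), with each comparator implemented by Lemma A.6. The traffic does not depend on the keys or the items. Each hub handles $\widetilde O(K)$ items, so Lemma A.6 applies with $\nu=\widetilde O(K/\lambda)$. The total cost per client is $\widetilde O(K)=\widetilde O(1+\rho\lambda)$.

The keys are distinct except with negligible probability, and the sorted order is then uniformly random. So, given their number, the non-blank entries occupy a uniform set of positions and form an i.i.d. sequence with uniform owners and coordinates. The hubs announce the positions and coordinates of these entries. The announcements are independent of the inputs, and given them the signs are independent reports from $A$. Each member holds at most $4K/\lambda$ signs in expectation. ∎

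*Proof of Theorem 3.3.* We show that every nonempty set $S$ of $s$ clients has a subset of at least $s/2$ clients whose sum can be estimated privately, with error $\widetilde O(V)$ and budget $\widetilde O(k)$. The subset will not depend on the inputs, and no other inputs are used. The theorem follows by repeating this $O(\log n)$ times, because each input is used in only one phase.

Put
$$\zeta=\frac1{\lceil4(1+\log_2n)\rceil},\qquad \bar b=\Big\lfloor\frac{\zeta^2ds}{16\varepsilon^2V}\Big\rfloor.$$
If $\zeta^2s^2<64V$, estimate the sum over $S$ by $0$. If $\bar b=0$, then $ds/\varepsilon^2=\widetilde O(V)$, and each client sends her own noisy vector as one message, using Lemma A.1(b). In the remaining cases Lemma A.4 is available, and
$$\frac s{\bar b}\cdot\frac d{\varepsilon^2}=\widetilde O(V).\tag{5}$$

*Case 1: $\bar b\le V/s$.* Apply Lemma A.4 with $b=\bar b$, so that $\lambda=\widetilde O(kV/(ds))$. In each resulting set $A=S\cap H$, run Lemma A.7 with $\lambda_A=\min\{\lambda,|A|\}$ and $\rho_A=k/\lambda_A$. This costs $\widetilde O(k)$ messages per client.

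Since $\rho_A|A|\ge1$, there are at most $C\ell\rho_A|A|$ reports except with negligible probability. Each report is published with its own $\mathrm{DLap}(\varepsilon_A)$ noise, where
$$\varepsilon_A^2=\min\{1,\ \varepsilon^2|A|/(C\ell^2\rho_A)\}.$$
Lemma A.1(a) gives privacy.

For each coordinate, the server multiplies the sum of the values published by $A$ by $d'/\rho_A$. The result is unbiased for $\sum_{j\in A}y_{ji}$. Its variance is at most
$$\frac{d'|A|}{\rho_A}\Big(1+\frac2{\varepsilon_A^2}\Big)=\widetilde O\Big(\frac{d|A|\lambda}k+\frac d{\varepsilon^2}\Big).$$
There are at most $s/\bar b$ sets, so the total is $\widetilde O(V)$ by (5).

*Case 2: $\bar b>V/s$.* Let $b_t=2^t\lceil V/s\rceil$ for $0\le t\le\tau$, where $\tau$ is defined by $b_\tau\le\bar b<2b_\tau$. Since $V\ge d/(2\varepsilon^2)$, we have $\bar b\le s$ and $\tau\le\log_2n$. Apply Lemma A.4 with $b=b_t/\zeta$ for each $t$. Call the resulting sets the *level-$t$ sets*. They are $\lambda_t$-linked with $\lambda_t=\widetilde O(kb_t/d)$.

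Discard the clients of $S$ who are missed at some level. There are at most $(\tau+1)\zeta s\le s/4$ of them. Then, while some nonempty level-$t$ set has fewer than $b_t$ survivors, discard those survivors. Each of the at most $\zeta s/b_t$ level-$t$ sets causes this at most once, so we lose at most another $s/4$ clients. Discarded clients still act as relays.

At each level $t$, the survivors are now partitioned into $\lambda_t$-linked sets of size at least $b_t$. For each such set and each coordinate, choose publicly and independently a uniform member as its *keeper*.

The level-0 keepers obtain their counters in one of two ways.

- If $V\ge s$, run Lemma A.7 in each level-0 set $A$, with $\rho=d'/b_0$ and linkage parameter $\min\{\lambda_0,|A|\}$. Route each report to the keeper of its coordinate, who adds up what she receives.
- If $V<s$, then $b_0=1$. Each survivor routes each $\tilde y_{ji}$ to the keeper of coordinate $i$ in her set, who adds them up.

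By Lemmas A.6 and A.7, both ways cost $\widetilde O(1+d\lambda_0/b_0)=\widetilde O(k)$ messages per client.

Next, for $t=0,\dots,\tau-1$, each level-$t$ keeper routes her counter to the keeper of the same coordinate in her own level-$(t+1)$ set. That keeper adds up what she receives. A survivor sends at most $d'/b_t$ counters in expectation. Since the recipients are uniform and independent of the senders, she also receives at most $d'/b_t$. By Lemma A.6, each level costs $\widetilde O(d\lambda_{t+1}/b_t)=\widetilde O(k)$ messages per client.

Finally, the level-$\tau$ keepers add noise and publish their counters. There are at most $s/b_\tau\le2s/\bar b$ counters per coordinate.

If $V<s$, they use the noise of Lemma A.1(b). This gives privacy, and the error is $\widetilde O(V)$ by (5).

If $V\ge s$, they add $\mathrm{DLap}(\varepsilon_1)$ with $\varepsilon_1=\min\{1,\varepsilon b_0/(C\sqrt{d\ell^3})\}$. A level-0 set $A$ makes $\mathrm{Poisson}(|A|/b_0)$ reports on each coordinate, and they all enter the same published counter. As $|A|\ge b_0$, their number is at most $C\ell|A|/b_0$ except with negligible probability. So Lemma A.1(a) gives privacy. The server multiplies the total for each coordinate by $b_0$. This is unbiased, and its variance is at most
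$$sb_0+\frac s{b_\tau}\cdot\frac{2b_0^2}{\varepsilon_1^2}=O(sb_0)+\widetilde O\Big(\frac{sd}{\bar b\,\varepsilon^2}\Big)=\widetilde O(V).$$

In every case the number of steps, and hence of repetitions, is polynomial in $n$, $d$, $k$ and $\ell$. ∎

### A.3 Proof of Theorem 4.1

*Lower bound.* By Theorem 3.2, it suffices to show that $\mathcal V_G(K)\ge c\,\mathcal E(K)$ for $K\ge1$. We treat the three terms in turn.

- The pair $(r,b)=(1,n)$ gives $\frac12\min\{n^2,d/\varepsilon^2\}$.
- If $K\le d$, the pair $(n,1)$ is admissible because $z(n,1)\le n$. It gives $\frac13\min\{n^2,dn/K\}$.
- If $Km\le d$, put $b=\lceil\sqrt{Km}/\varepsilon\rceil$. If $b>n$, then $\varepsilon^2n^2\le d$, and the first pair already gives $n^2/2$. Otherwise take $r=\lfloor n/b\rfloor$ consecutive groups. Deleting the last $\min\{b,m-1\}$ clients of each group separates them, so $z(r,b)\le mr$ and the pair is admissible. Since $rb\ge n/2$, its ratio in (1) is at least $\frac{dn^2/4}{d+3\varepsilon n\sqrt{Km}}$.

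*Budget and error for $k\le d$.* In Algorithm 1, a client makes $pD=O(k\ell)$ reports in expectation, and each takes $O(\ell)$ messages. Since $D\le2km$ and $w\ge m/5$, we also have $pw\ge C\ell$.

Before reduction modulo $q$, the sum $Y_{B,i}$ for an active coordinate is compound Poisson. Its mean is $p\sum_{j\in B}y_{ji}$, and its variance is at most $p|B|+8/\varepsilon_1^2$. By Chebyshev's inequality, the reduction changes it with negligible probability.

The ideal estimator is therefore unbiased. Including the randomness of the active sets, its variance in each coordinate is at most
$$\sum_B\Big[\Big(\frac{d'}D-1\Big)|B|^2+\frac{d'}{Dp^2}\Big(p|B|+\frac8{\varepsilon_1^2}\Big)\Big]=O\Big(\frac{dnL}D\,\mathbf 1[km\le d]+\frac{dn}k+\frac{dn\ell}{L\varepsilon^2}\Big),$$
where we used $p|B|\ge1$. If $km>d$, then $L=n$. If $km\le d$, then
$$\frac LD\le\frac2k+\frac1{\varepsilon\sqrt{km}},\qquad \frac n{L\varepsilon^2}\le\frac1{\varepsilon^2}+\frac n{\varepsilon\sqrt{km}}.$$
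The final projection caps the error at $4n^2$. In both cases the error is $O(\ell\,\mathcal E(k))$.

*Privacy for $k\le d$.* Fix the seed and remove the coalition's messages, which are independent of all others. For each cohort, let $A$ denote its set of honest members. Condition on the number of reports that $A$ makes on each active coordinate.

These numbers do not depend on the inputs. Since $p|A|\ge pw/2\ge C\ell$, they all lie in $[p|A|/2,\,2p|A|]$ except with negligible probability. Given the numbers, the signs are independent reports from $A$. The law of the messages generated by a report depends only on its value, coordinate and cohort.

Fix a block with $g$ cohorts and an active coordinate. Let $t_a$ be the total noisy value of the honest reports of cohort $a$. Every cohort has at least one such report, so the sums at the junctions have the form
$$t_1-u_1,\quad u_1+t_2-u_2,\quad\dots,\quad u_{g-1}+t_g-u_g,\quad u_g,$$
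with $u_1,\dots,u_g$ independent and uniform in $\mathbb Z_q$. This vector is uniform among those whose entries add up to $\sum_at_a$. By (T4), the messages at each junction can be simulated from their sum with negligible error. So the transcript can be simulated from the numbers of reports and the honest block totals.

Each honest block total contains at least $p|B|/4$ noise shares. Their shapes add up to at least $1$, so the total contains an independent $\mathrm{DLap}(\varepsilon_1)$ term. A set $A$ contributes to $D$ totals, with at most $2p|A|$ reports in each. By the choice of $\varepsilon_1$, Lemma A.1(a) applies.

*The case $k>d$.* Use one block, with all coordinates active. Each client makes exactly one report per coordinate. Its value is $\tilde y_{ji}$ plus a noise share of shape $2/n$ with parameter $e^{-\varepsilon_*}$. She splits and sends it as before, and the server divides the totals by $n$.

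The budget is $O(d\ell)\le O(k\ell)$. The same simulation reduces the transcript to the honest totals, whose noise has shape at least $1$. Lemma A.1(b) gives privacy. The full noise has shape $2$, so after projection the error is $O(\min\{n^2,d\ell/\varepsilon^2\})$. ∎
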